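\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm i}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bN}{\mathbf N}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{\textbf{Accumulated Corrections in the Method of Cyclic Projections in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the method of cyclic projections is run on closed subspaces $M_1,\ldots,M_m$ of a real Hilbert space, every step subtracts a correction lying in one of the complements $M_i^\perp$. We add up these corrections separately for each $i$ and ask whether the $m$ resulting series converge. We prove that they do if and only if the initial error belongs to $\sum_{i=1}^m M_i^\perp$, which need not be closed. Thus the method decomposes the initial error along the complements whenever this is possible at all. The decomposition it finds is at most $1/\sin(\pi/2m)$ times longer than the shortest one, and this constant is best possible. The partial sums can be much longer: their best constant is asymptotic to $m\log m/\pi^2$ for arbitrary subspaces and to $m\log m/(2\pi^2)$ for hyperplanes. The latter quantity is also the worst-case Euclidean norm of a power of the Gauss--Seidel iteration matrix of an $m\times m$ positive definite system with unit diagonal.
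\end{abstract}

\section{Introduction}
Let $M_1,\ldots,M_m$, where $m\ge2$, be closed linear subspaces of a real Hilbert space $\mathcal H$, and let $M$ be their intersection. We write $P_L$ for the orthogonal projection onto a closed subspace $L$, and we set $Q_0:=I$, $Q_i:=P_{M_i}\cdots P_{M_1}$ and $T:=Q_m$. Starting from $y_0\in\mathcal H$, the method of cyclic projections generates the points
\begin{equation}\label{int:yk}
  y_k:=T^ky_0,\qquad k=1,2,\ldots.
\end{equation}
Its convergence goes back to von Neumann \cite{Neumann} and Halperin \cite{Halperin}.

\begin{theorem}\label{thm:halperin}
Whatever the starting point, $y_k\to P_My_0$ in norm.
\end{theorem}

Each projection onto $M_i$ subtracts a vector of $M_i^\perp$ from the current point. Our subject is the behaviour of the \emph{accumulated corrections}
\begin{equation}\label{int:uk}
  u_{k,i}:=\sum_{n=0}^{k-1}(Q_{i-1}y_n-Q_iy_n)\in M_i^\perp,
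  \qquad \bu_k:=(u_{k,1},\ldots,u_{k,m}).
\end{equation}
Their sum $u_{k,1}+\cdots+u_{k,m}=y_0-y_k$ always converges to $y_0-P_My_0$. Call $\bw=(w_1,\ldots,w_m)$ a \emph{decomposition} for $y_0$ if $w_i\in M_i^\perp$ and $\sum_i w_i=y_0-P_My_0$. A decomposition exists exactly when $y_0$ lies in the dense subspace
\begin{equation}\label{int:Y}
  Y:=M\oplus\sum_{i=1}^mM_i^\perp .
\end{equation}
This suggests the following question.
\begin{quote}
\emph{Does the method find a decomposition whenever there is one? That is, does $\{\bu_k\}$ converge for every $y_0\in Y$?}
\end{quote}
We first review what is known. If $\sum_iM_i^\perp$ is closed, then $\{y_k\}$ converges linearly \cite[Theorem 3.7.4]{BBL}, so the terms of \eqref{int:uk} decay geometrically and the answer is positive. It is also positive for $m=2$, because then $u_{k,2}=w_2-(P_{M_2^\perp}P_{M_1^\perp})^kw_2$, and Theorem \ref{thm:halperin} applies to the two complements.

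For general $m$, Borodin and Kopeck\'a \cite{BK} discovered that $\{y_k\}$ converges at a polynomial rate when $y_0\in Y$. The optimal exponents were found by Reich and Zalas \cite[Lemma 4.1 and Theorem 4.3]{RZ}, who built on the work of Badea and Seifert \cite{BS}.

\begin{theorem}\label{thm:RZ}
For every $i$, both $\|P_{M_i^\perp}T^k\|$ and $\|T^kP_{M_i^\perp}\|$ are $\cO(k^{-1/2})$. If $y_0\in Y$, then
\begin{equation}\label{int:RZ}
  \|y_k-P_My_0\|=\cO(k^{-1/2})\quad\text{and}\quad \max_{i}d(y_k,M_i)=\cO(k^{-1}).
\end{equation}
Unless $\sum_iM_i^\perp$ is closed, neither exponent in \eqref{int:RZ} can be improved on all of $Y$.
\end{theorem}

This theorem is the source of our question. The norm of $\bu_{k+1}-\bu_k$ is comparable to $\max_id(y_k,M_i)$; see Lemma \ref{lem:identities}. On $Y$, its optimal order is therefore $1/k$, which just fails to be summable. Adding up the estimates in \eqref{int:RZ} gives only $\|\bu_k\|=\cO(\log k)$.

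The vectors \eqref{int:uk} appear in the literature under several names. In statistics they are the components computed by backfitting, whose convergence has been studied under compactness, finite dimensionality or closedness assumptions \cite{AK,BF,BHT}. In optimization they are the dual variables of Dykstra's algorithm \cite{GM,Han}. In that setting, which allows convex sets, Gaffke and Mathar \cite[Lemma 2]{GM} proved their convergence provided that the error is $\cO(k^{-1-\varepsilon})$. Their boundedness is a hypothesis in the rate analysis of Pang \cite[Theorem 4.2]{Pang}.

In numerical analysis, $\{\bu_k\}$ is a block Gauss--Seidel sequence for a positive semidefinite system; see, for instance, \cite{JPX}. The basic result here is due to Keller \cite{Keller}.

\begin{theorem}\label{thm:keller}
Let $G$ be a symmetric positive semidefinite matrix and let $B$ be a matrix for which $B+B^*-G$ is positive definite. If $f\in\ran G$, then every sequence satisfying $x_{k+1}=x_k+B^{-1}(f-Gx_k)$ converges to a solution of $Gx=f$.
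\end{theorem}

The modern theory of such iterations provides exact contraction factors in the energy seminorm $\langle Gx,x\rangle^{1/2}$; see \cite{PX,XZ}. In our setting that seminorm sees only the sum of the $u_{k,i}$, and passing from it to the norm costs the square root of a condition number, which is infinite when $\sum_iM_i^\perp$ is not closed. For ill-posed equations, convergence of a cyclic block iteration was proved by Rabanser, Neumann and Haltmeier \cite{RNH} for operators with a tensor product structure.

To state our results, we put $\|\bw\|^2:=\sum_i\|w_i\|^2$, and for $y_0\in Y$ we let $|y_0|_Y$ be the smallest norm of a decomposition for $y_0$. We denote by $\Gamma_m$ the least constant such that
\begin{equation}\label{int:Gamma}
  \|\bu_k\|\le\Gamma_m\,|y_0|_Y
\end{equation}
for all Hilbert spaces, all $m$-tuples of closed subspaces, all $y_0\in Y$ and all $k$. The constant $\Gamma_m^{\rm hyp}$ is defined in the same way, with every $M_i$ of codimension one. It is not clear in advance that either constant is finite. We prove the following.

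\begin{enumerate}[label={\bfseries (C\arabic*)}]
  \item The sequence $\{\bu_k\}$ converges in norm if $y_0\in Y$, while $\|\bu_k\|\to\infty$ if $y_0\notin Y$.
  \item Its limit satisfies $\|\bu_\infty\|\le|y_0|_Y/\sin(\pi/2m)$, and the constant is best possible for every $m$.
  \item As $m\to\infty$, we have $\Gamma_m\sim m\log m/\pi^2$ and $\Gamma_m^{\rm hyp}\sim m\log m/(2\pi^2)$. This also determines the largest possible transient growth of the classical Gauss--Seidel method.
  \item If $\sum_iM_i^\perp$ is not closed, then on a dense subset of $Y$ the convergence in (C1) is not absolute and violates any rate given in advance.
  \item Theorem \ref{thm:keller} holds in Hilbert spaces, with no assumption that $\ran G$ be closed.
\end{enumerate}
Statements \textbf{(C1)--(C3)} form Theorem \ref{thm:main} and Corollary \ref{cor:GS}. Statement \textbf{(C4)} is part of Theorem \ref{thm:rates}, and \textbf{(C5)} is Theorem \ref{thm:splitting}.

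Section \ref{sec:product} rewrites \eqref{int:uk} as a linear iteration in a product space. Section \ref{sec:splittings} treats such iterations in general, without reference to projections. The main results are proved in Section \ref{sec:subspaces}. A computation needed for the lower bounds is postponed to the Appendix.

\section{Product Space Formulation}\label{sec:product}
As in \cite{Pierra,RZ}, we work in $\mathbf H:=\mathcal H^m$, although we use the unweighted inner product $\langle\bx,\bw\rangle:=\sum_i\langle x_i,w_i\rangle$. Let
\[
  \bN:=M_1^\perp\times\cdots\times M_m^\perp .
\]
Define $\Sigma\colon\bN\to\mathcal H$, $\Lambda\colon\mathbf H\to\mathbf H$ and $D\colon\mathcal H\to\bN$ by
\[
  \Sigma\bw:=\sum_{i=1}^mw_i,\qquad (\Lambda\bx)_i:=x_1+\cdots+x_i,\qquad (Dx)_i:=Q_{i-1}x-Q_ix .
\]
Then $\Sigma^*x=(P_{M_i^\perp}x)_{i=1}^m$ and $\bu_{k+1}-\bu_k=Dy_k$. On $\bN$ we consider the operators
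\[
  G:=\Sigma^*\Sigma\qquad\text{and}\qquad B:=P_{\bN}\Lambda|_{\bN}.
\]
Since $2\langle B\bw,\bw\rangle=2\sum_{j\le i}\langle w_j,w_i\rangle=\|\bw\|^2+\|\Sigma\bw\|^2$, we have
\begin{equation}\label{eq:normalized}
  B+B^*-G=I .
\end{equation}
In particular, $B$ is invertible by the Lax--Milgram lemma, and we may define
\begin{equation}\label{eq:E}
  E:=I-B^{-1}G .
\end{equation}

\begin{lemma}\label{lem:identities}
We have $\|D\|\le1$, $BD=\Sigma^*$ and $ED=DT$. If $\bw$ is any decomposition for $y_0\in Y$, then
\begin{equation}\label{eq:uE}
  \bu_k=(I-E^k)\bw,\qquad k=0,1,\ldots.
\end{equation}
\end{lemma}

\begin{proof}
By the Pythagorean theorem, $\|Dx\|^2=\|x\|^2-\|Tx\|^2$. Since $Q_ix\in M_i$, we have $(BDx)_i=P_{M_i^\perp}(x-Q_ix)=P_{M_i^\perp}x$. Thus $BD=\Sigma^*$ and $E=I-D\Sigma$. Together with $\Sigma D=I-T$, this yields $ED=DT$. Finally, $T$ fixes $M$ pointwise and $D$ vanishes on $M$. Hence
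\[
  Dy_n=DT^n\Sigma\bw=E^nD\Sigma\bw=E^n(I-E)\bw,
\]
and summing over $n<k$ gives \eqref{eq:uE}.
\end{proof}

Every $\bw\in\bN$ is a decomposition for $y_0=\Sigma\bw$. Therefore $\Gamma_m$ is the supremum of $\|I-E^k\|$ over all $k$ and all $m$-tuples of subspaces, and likewise for $\Gamma_m^{\rm hyp}$.

\begin{remark}[Hyperplanes]\label{rem:hyp}
Suppose that each $M_i^\perp$ is spanned by a unit vector $a_i$, and identify $\bN$ with $\mathbb R^m$. Then $G=(\langle a_j,a_i\rangle)_{i,j}$, the matrix $B$ is the lower triangular part of $G$ including the diagonal, and $E$ is the Gauss--Seidel iteration matrix of $G$. Every symmetric positive semidefinite matrix with unit diagonal arises in this way.
\end{remark}

The dependence on $m$ will enter through the number
\[
  \gamma_m:=\frac1{\sin(\pi/2m)}=\frac{2m}\pi+\cO(1).
\]

\begin{lemma}\label{lem:wirtinger}
For every $\bz\in\ker\Sigma$ and every $k\ge0$,
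\begin{equation}\label{eq:wirtinger}
  \|B^*\bz\|\le\frac{\gamma_m}2\|\bz\|\qquad\text{and}\qquad
  \|E^k\|\le\frac{\gamma_m}2\|E^kB^{-1}\|+\sqrt m .
\end{equation}
\end{lemma}

\begin{proof}
We use the discrete Wirtinger inequality of Fan, Taussky and Todd \cite{FTT}: if $x_1+\cdots+x_m=0$, then
\[
  4\sin^2\Big(\frac\pi{2m}\Big)\sum_{i=1}^m\|x_i\|^2\le\sum_{i=2}^m\|x_i-x_{i-1}\|^2 .
\]
(The vector form follows from the scalar one by expanding in an orthonormal basis.) For $\bw\in\bN$, let
\[
  \beta\bw:=\frac1m\sum_{i=1}^m(\Lambda\bw)_i=\sum_{j=1}^m\frac{m-j+1}m\,w_j ,
\]
so that $\|\beta\|\le\sqrt m$. Put $x_i:=(\Lambda\bw)_i-\beta\bw$ and $B_0\bw:=P_{\bN}\bx$. The $x_i$ add up to zero and $x_i-x_{i-1}=w_i$, whence $\|B_0\|\le\gamma_m/2$. Moreover, $B=B_0+\Sigma^*\beta$. It follows that $B^*\bz=B_0^*\bz$ for $\bz\in\ker\Sigma$. By Lemma \ref{lem:identities}, we also have
\[
  E^k=E^kB^{-1}B_0+E^kD\beta=E^kB^{-1}B_0+DT^k\beta ,
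\]
which gives the second inequality.
\end{proof}

\section{Splittings of Semidefinite Operators}\label{sec:splittings}
In this section $G$ and $B$ are bounded operators on an arbitrary real Hilbert space $X$, and $G$ is self-adjoint and positive semidefinite. In the two lemmas we assume \eqref{eq:normalized}. We define $E$ by \eqref{eq:E} and put $K:=B-B^*$, so that $2B=I+K+G$. All operators are extended to the complexification of $X$, which does not change their norms. The imaginary unit is $\ii$, and from now on $c$ denotes absolute constants whose values may vary.

If $\re s\ge0$, then $\re\langle(K+sG)x,x\rangle\ge0$ for all $x$. Consequently, the functions
\[
  R(s):=(I+K+sG)^{-1}\qquad\text{and}\qquad\Theta(s):=2R(s)-I
\]
are holomorphic on a neighbourhood of the closed right half-plane, and both have norm at most one on that half-plane. We measure the variation of $R$ on the imaginary axis by
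\[
  \nu:=1+\sup_{a>0}\int_a^{2a}\|R'(\ii\tau)\|\,d\tau .
\]
Since $K$ and $G$ are real, $\|R'(-\ii\tau)\|=\|R'(\ii\tau)\|$. The identity $sR'=-R(sG)R=R(I+K)R-R$ shows that
\begin{equation}\label{eq:nu}
  \nu\le3+\|K\| .
\end{equation}

The next lemma is modelled on Landau's theorem \cite{Landau}, according to which the $k$th partial sums of a power series bounded by one in the unit disc are at most $\frac1\pi\log k+\cO(1)$. Here $\nu$ takes the place of $k$. The integration by parts is the device used by LeVeque and Trefethen \cite{LT} for the Kreiss matrix theorem.

\begin{lemma}\label{lem:landau}
For all $k\ge1$, we have $\|E^kB^{-1}\|\le\frac1\pi\log\nu+c$.
\end{lemma}

\begin{proof}
For $|z|<1$ and $s=(1+z)/(1-z)$, we have
\begin{equation}\label{eq:resolvent}
  B(I-zE)=(1-z)B+zG=\frac{1-z}2\,(I+K+sG).
\end{equation}
Hence $\sum_{k\ge0}z^k(E^kB^{-1}-I)=\Theta(s)/(1-z)$ for small $z$. Put $\mu(s):=1/z=(s+1)/(s-1)$. Since $dz/(z(1-z))=ds/(s-1)$, Cauchy's formula gives
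\begin{equation}\label{eq:cauchy}
  E^kB^{-1}-I=\frac1{2\pi\ii}\oint\Theta(s)\,\mu(s)^k\,\frac{ds}{s-1}.
\end{equation}
As the contour we take the boundary of the half-disc $\{\re s\ge0,\ |s|\le\rho\}$, where $\rho:=2k+1$.

On the semicircle, $|\mu|^k\le(1+1/k)^k\le e$ and $|s-1|\ge2k$, so its contribution to \eqref{eq:cauchy} has norm at most $3e/4$. On the diameter $s=\ii\tau$, we have $|\mu|=1$ and $|s-1|\ge\max\{1,|\tau|\}$. Let $a:=\rho/\nu$. The part $|\tau|\le1$ contributes at most $1/\pi$, and the part $a\le|\tau|\le\rho$ contributes at most $\frac1\pi\log\nu$.

If $a>1$, the two segments $1\le|\tau|\le a$ remain. On them we use
\[
  \frac{\mu^k}{s-1}=-\frac{s+1}{2k}\,\frac{d}{ds}\mu^k
\]
and integrate by parts. As $|s+1|\le2|\tau|$, the integral over either segment has norm at most
\[
  \frac1{2k}\Big(4a+a+4\int_1^a\tau\|R'(\ii\tau)\|\,d\tau\Big).
\]
Covering $[1,a]$ by the intervals $[2^{-j-1}a,2^{-j}a]$, $j\ge0$, we bound the last integral by $2a\nu$. The whole expression is thus at most $13a\nu/(2k)=13\rho/(2k)\le20$.
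\end{proof}

In finite dimensions, $\nu$ can also be bounded in terms of the trace norm $\|K\|_1$. The square root below is responsible for the factor $1/2$ that separates hyperplanes from general subspaces.

\begin{lemma}\label{lem:trace}
If $\dim X<\infty$ and $\kappa:=9+\|K\|_1$, then $\nu\le c\sqrt\kappa\log\kappa$.
\end{lemma}

\begin{proof}
We use only that $K$ is skew-adjoint and $G\ge0$. Replacing $G$ by $aG$ in the definition of $R$, we may therefore restrict our attention to the interval $[1,2]$.

Let $F:=\ii K$ and $H(\tau):=\tau G-F$. These operators are self-adjoint and $R=R(\ii\tau)=(I+\ii H(\tau))^{-1}$. Thus $R=UR^*$ with $U$ unitary, and $\|R'\|=\|RGR\|=\|R^*GR\|$. Fix $t\ge3$, and suppose that the set
\[
  S_t:=\{\tau\in[1,2]\colon\|R'(\ii\tau)\|>t\}
\]
is nonempty. Put $\delta:=20(\log t)/t$ and choose a maximal family $\tau_1,\ldots,\tau_n\in S_t$ with mutual distances at least $\delta$. Then $n\le1+1/\delta\le t$, and the measure of $S_t$ is at most $2\delta n$.

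For each $j$ there is a unit vector $\xi_j$ such that $x_j:=R(\ii\tau_j)\xi_j$ and $f_j:=H(\tau_j)x_j$ satisfy
\[
  \langle Gx_j,x_j\rangle>t\qquad\text{and}\qquad\|x_j\|^2+\|f_j\|^2=1 .
\]
From $Fx_j=\tau_jGx_j-f_j$ we obtain $\langle Fx_j,x_j\rangle\ge t-1/2$ and
\[
  \langle Fx_j,x_l\rangle=\tau_j\langle Gx_j,x_l\rangle-\langle f_j,x_l\rangle
  =\tau_l\langle Gx_j,x_l\rangle-\langle x_j,f_l\rangle .
\]
Eliminating $\langle Gx_j,x_l\rangle$, we find that
\[
  |\tau_j-\tau_l|\,|\langle Fx_j,x_l\rangle|=|\tau_l\langle f_j,x_l\rangle-\tau_j\langle x_j,f_l\rangle|\le2 .
\]
Consequently, $\sum_{l\ne j}|\langle Fx_j,x_l\rangle|\le4(1+\log n)/\delta\le2t/5$.

Let $Z$ be the matrix with columns $x_1,\ldots,x_n$. By Gershgorin's theorem, $Z^*FZ\ge(t/3)I$. In particular, $Z$ is injective and $Z(Z^*Z)^{-1}Z^*$ is an orthogonal projection. Since $\tr Z^*Z\le n$, we get
\[
  \|K\|_1\ge\tr\big((Z^*Z)^{-1}Z^*FZ\big)\ge\frac t3\tr(Z^*Z)^{-1}\ge\frac t3\cdot\frac{n^2}{\tr Z^*Z}\ge\frac{tn}3 .
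\]
The measure of $S_t$ is therefore at most $120\kappa(\log t)/t^2$, and so
\[
  \int_1^2\|R'(\ii\tau)\|\,d\tau\le\sqrt\kappa+120\kappa\int_{\sqrt\kappa}^\infty\frac{\log t}{t^2}\,dt\le c\sqrt\kappa\log\kappa. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:splitting}
Assume that $B+B^*-G\ge\eta I$ for some $\eta>0$. Then the powers of $E=I-B^{-1}G$ are bounded and converge strongly to the projection $E_\infty$ onto $\ker G$ along $B^{-1}((\ker G)^\perp)$. Consequently, if $f\in\ran G$, then every sequence satisfying
\[
  x_{k+1}=x_k+B^{-1}(f-Gx_k)
\]
converges in norm to the unique solution $x$ of $Gx=f$ for which $B(x-x_0)\perp\ker G$.
\end{theorem}

\begin{proof}
Suppose first that \eqref{eq:normalized} holds. The powers of $E$ are bounded by Lemma \ref{lem:landau} and \eqref{eq:nu}. For $x\in X$ and $d:=(I-E)x$, we have $Gx=Bd$, so
\[
  \langle Gx,x\rangle-\langle GEx,Ex\rangle=2\langle Bd,d\rangle-\langle Gd,d\rangle=\|d\|^2 .
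\]
Applying this to $E^kx$ and summing over $k$, we see that $E^k(I-E)x\to0$. Both conclusions persist in the general case. Indeed, with $W:=B+B^*-G$, the operators $W^{-1/2}GW^{-1/2}$ and $W^{-1/2}BW^{-1/2}$ satisfy \eqref{eq:normalized}, and their iteration operator is $W^{1/2}EW^{-1/2}$.

By the mean ergodic theorem \cite[Section 2.1]{Krengel}, a power bounded operator $E$ on a reflexive space $X$ satisfies $X=\ker(I-E)\oplus\overline{\ran(I-E)}$, where the sum is topological but need not be orthogonal. Here the first summand is $\ker G$ and the second one is $B^{-1}((\ker G)^\perp)$. The powers $E^k$ fix the first summand. They tend strongly to zero on $\ran(I-E)$ and hence on its closure.

For the last assertion, take any solution $x^*$ and note that $x_k-x^*=E^k(x_0-x^*)$. The limit $x$ is thus a solution with $x-x_0\in\ker E_\infty$. There is only one such solution, because the above sum is direct.
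\end{proof}

\section{Subspaces and Hyperplanes}\label{sec:subspaces}
We return to the operators of Section \ref{sec:product}. By \eqref{eq:normalized}, all the results of Section \ref{sec:splittings} apply to them. We first estimate the limit of the operators $I-E^k$.

\begin{lemma}\label{lem:limit}
We have $\|I-E_\infty\|\le\gamma_m$. No smaller constant is valid for all $m$-tuples of hyperplanes.
\end{lemma}

\begin{proof}
Since $I-E_\infty$ vanishes on $\ker G=\ker\Sigma$, it suffices to consider $\bw\perp\ker\Sigma$. Put $\bz:=E_\infty\bw\in\ker\Sigma$. We have $\langle B\bz,\bz\rangle=\frac12\|\bz\|^2$ by \eqref{eq:normalized}, and $\langle B(\bw-\bz),\bz\rangle=0$ by Theorem \ref{thm:splitting}. Hence
\[
  \tfrac12\|\bz\|^2=\langle\bw,B^*\bz-\tfrac12\bz\rangle .
\]
By Lemma \ref{lem:wirtinger},
\[
  \|B^*\bz-\tfrac12\bz\|^2=\|B^*\bz\|^2-\tfrac14\|\bz\|^2\le\tfrac14(\gamma_m^2-1)\|\bz\|^2 .
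\]
It follows that $\|\bz\|^2\le(\gamma_m^2-1)\|\bw\|^2$, and so $\|\bw-\bz\|^2=\|\bw\|^2+\|\bz\|^2\le\gamma_m^2\|\bw\|^2$.

For sharpness we use Remark \ref{rem:hyp}, and we regard $\Lambda$ as the lower triangular $m\times m$ matrix of ones. Let $z\in\mathbb R^m$ have the entries $z_i:=\sqrt{2/m}\cos((2i-1)\pi/2m)$. It is a unit vector orthogonal to $\mathbf 1:=(1,\ldots,1)$, and
\[
  (\Lambda^*z)_j=-\frac{\gamma_m}2\sqrt{\frac2m}\,\sin\frac{(j-1)\pi}m,\qquad\text{so that}\qquad\|\Lambda^*z\|=\frac{\gamma_m}2 .
\]
For $\varepsilon>0$, let $G$ be the matrix obtained from $\mathbf 1\mathbf 1^*+\varepsilon(I-zz^*)$ by the symmetric diagonal scaling that makes its diagonal entries equal to one. Its kernel is spanned by a unit vector $z_\varepsilon$, and $E_\infty w=2\langle Bw,z_\varepsilon\rangle z_\varepsilon$. As $\varepsilon\to0$, we have $B\to\Lambda$ and, with the right choice of sign, $z_\varepsilon\to z$. The vector $w:=\Lambda^*z-\frac12z$ is orthogonal to $z$ and satisfies $\langle\Lambda w,z\rangle=\|w\|^2=\frac14(\gamma_m^2-1)$. Therefore
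\[
  \|(I-E_\infty)w\|^2\to\|w\|^2+4\|w\|^4=\gamma_m^2\|w\|^2. \qedhere
\]
\end{proof}

To bound $\Gamma_m$ from below, we make the method imitate a system of weakly damped oscillators. Let $n\ge4$, and regard $\mathbb R^{2n}$ as an orthogonal sum of $n$ planes. Let $J$ rotate each plane by a right angle, let $\Omega$ act on the $l$th plane as multiplication by
\[
  \omega_l:=\pi\big(l-\tfrac14\big),
\]
and let $b$ be a vector whose component in each plane has length $\sqrt2$. For $\varepsilon\ge0$, define
\begin{equation}\label{eq:A}
  A_\varepsilon x:=-(\varepsilon I+J)\Omega x-\langle x,b\rangle b .
\end{equation}
The numbers $\omega_l$ approximate the zeros of the Bessel function $J_0$. They are suggested by the classical fact that a cylindrical wave front with a jump acquires a logarithmic singularity after passing through its focus. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:oscillators}
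If $0\le\varepsilon\le4/(n\log n)$, then $\sigma:=\int_0^2\langle e^{tA_\varepsilon}b,b\rangle\,dt$ satisfies
\[
  \Big|\sigma+\frac{\log n}{2\pi}\Big|\le c .
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $n\ge4$ and $q\ge2$ be integers, and let $r:=\lceil n\log n\rceil$. Then both $\Gamma_{q+1+r}$ and $\Gamma^{\rm hyp}_{q+1+2nr}$ are at least $q(\log n-c)/\pi^2$.
\end{lemma}

\begin{proof}
All the subspaces will depend on a parameter $h>0$, which tends to zero while $n$ and $q$ are fixed. The $\cO$-terms in this proof refer to that limit.

\medskip
\emph{Projections onto graphs.} Let $F_0,\ldots,F_N$ be linear maps from $\mathbb R^{2n}$ into a Euclidean space, with $F_0=F_N=0$. Project the point $(x,0)$ successively onto the graphs of $hF_1,\ldots,hF_N$. The $j$th point is $(x_j,hF_jx_j)$, where $x_0=x$ and
\[
  x_j=(I+h^2F_j^*F_j)^{-1}(I+h^2F_j^*F_{j-1})x_{j-1}.
\]
Thus the $j$th step changes the second coordinate by $h(F_j-F_{j-1})x+\cO(h^3\|x\|)$, and the last point is $(x_N,0)$ with
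\begin{equation}\label{eq:graphs}
  x_N=\Big(I-h^2\sum_{j=1}^NF_j^*(F_j-F_{j-1})+\cO(h^4)\Big)x .
\end{equation}

We use two such families. For the first one, let $p=(p_0,\ldots,p_q)$ be the positive multiple of $(\sin(j\pi/q))_{j=0}^q$ for which $\sum_{j=1}^q(p_j-p_{j-1})^2=2$. This sum equals $4\sin^2(\pi/2q)\|p\|^2$, so $\sqrt2\,\|p\|=\gamma_q$. Since $p_0=p_q=0$, we also have $\sum_jp_j(p_j-p_{j-1})=1$. For the functionals $p_j\langle\cdot,b\rangle$, the sum in \eqref{eq:graphs} is therefore the operator $\langle\cdot,b\rangle b$.

For the second family, put $\theta:=2\pi/r$, $\varepsilon:=\tan(\pi/r)\le4/r$ and
\[
  F_j:=(r\sin\theta)^{-1/2}\,(e^{j\theta J}-I)\,\Omega^{1/2},\qquad j=0,\ldots,r .
\]
Now the sum in \eqref{eq:graphs} is $(\sin\theta)^{-1}(I-e^{-\theta J})\Omega=(\varepsilon I+J)\Omega$.

\medskip
\emph{The subspaces.} In $\mathcal H:=\mathbb R^{2n}\times\mathbb R^{2n}\times\mathbb R$, let
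\begin{align*}
  M_{j+1}&:=\{(x,x',t)\colon t=hp_j\langle x,b\rangle\}, && j=0,\ldots,q,\\
  M_{q+1+j}&:=\{(x,x',t)\colon x'=hF_jx\}, && j=1,\ldots,r.
\end{align*}
The projections of the first group leave $x'$ unchanged, and those of the second group leave $t$ unchanged. Note that $M_1=\{t=0\}$. By \eqref{eq:A} and \eqref{eq:graphs},
\[
  T(x,0,0)=(T_hx,0,0),\qquad\text{where}\quad T_h=I+h^2A_\varepsilon+\cO(h^4).
\]
In particular, $T_h^l-e^{lh^2A_\varepsilon}\to0$ uniformly for $0\le l\le2/h^2$.

\medskip
\emph{The starting point.} Put $w_{j+1}:=p_j\,(hp_jb,0,-1)\in M_{j+1}^\perp$ for $j=0,\ldots,q$, and let the other entries of $\bw$ be zero. For $y_0:=\Sigma\bw$, we have $|y_0|_Y\le\|\bw\|\to\|p\|$ and
\[
  P_{M_1}y_l=(h\|p\|^2\,T_h^lb,0,0),\qquad l=0,1,\ldots.
\]
Take $k:=\lfloor2/h^2\rfloor$. For $1\le j\le q$, the last coordinate of $u_{k,j+1}$ is
\[
  -(p_j-p_{j-1})\|p\|^2\,h^2\sum_{l=0}^{k-1}\langle T_h^lb,b\rangle+\cO(h^2),
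\]
which tends to $-(p_j-p_{j-1})\|p\|^2\sigma$. Hence $\liminf_{h\to0}\|\bu_k\|\ge\sqrt2\,\|p\|^2|\sigma|$, and Lemma \ref{lem:oscillators} gives
\[
  \Gamma_{q+1+r}\ge\sqrt2\,\|p\|\,|\sigma|=\gamma_q|\sigma|\ge\frac{2q}\pi|\sigma|\ge\frac q{\pi^2}(\log n-c).
\]

\emph{Hyperplanes.} The first $q+1$ subspaces are already hyperplanes. Each of the other $r$ subspaces has codimension $2n$, so the projection onto it is a product of $2n$ projections onto hyperplanes with mutually orthogonal normals. Substituting these hyperplanes changes neither $T$ nor the first $q+1$ entries of $\bw$ and $\bu_k$. The same estimate thus holds for $\Gamma^{\rm hyp}_{q+1+2nr}$.
\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{thm:main}
Let $\{\bu_k\}$ be defined by \eqref{int:uk}.
\begin{enumerate}[(i)]
  \item If $y_0\notin Y$, then $\|\bu_k\|\to\infty$. If $y_0\in Y$, then $\{\bu_k\}$ converges in norm. Its limit $\bu_\infty=(u_1,\ldots,u_m)$ is the only decomposition for $y_0$ such that
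  \begin{equation}\label{eq:selection}
    \sum_{i=1}^m\langle u_1+\cdots+u_i,z_i\rangle=0\quad\text{whenever } z_i\in M_i^\perp\text{ and }\sum_{i=1}^mz_i=0 .
  \end{equation}
  \item For every $y_0\in Y$,
  \[
    |y_0|_Y\le\|\bu_\infty\|\le\frac{|y_0|_Y}{\sin(\pi/2m)} .
  \]
  The constant on the right is best possible for each $m$, even for hyperplanes.
  \item The constants $\Gamma_m$ and $\Gamma_m^{\rm hyp}$ are finite and, as $m\to\infty$,
  \begin{align}
    \Gamma_m&=\frac1{\pi^2}\,m\log m+\cO(m\log\log m),\label{eq:Gamma}\\
    \Gamma_m^{\rm hyp}&=\frac1{2\pi^2}\,m\log m+\cO(m\log\log m).\label{eq:GammaHyp}
  \end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i).} If $\|\bu_k\|\not\to\infty$, then a subsequence converges weakly to some $\bu\in\bN$. By Theorem \ref{thm:halperin}, $\Sigma\bu_k=y_0-y_k\to y_0-P_My_0$. Hence $\bu$ is a decomposition for $y_0$, and $y_0\in Y$.

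Conversely, let $\bw$ be a decomposition for $y_0$. By \eqref{eq:uE} and Theorem \ref{thm:splitting}, $\bu_k\to(I-E_\infty)\bw$. This limit is the only $\bu\in\bw+\ker\Sigma$ with $B\bu\perp\ker\Sigma$, and the latter condition is \eqref{eq:selection}.

\medskip
\emph{(ii).} The first inequality holds because $\bu_\infty$ is a decomposition. The second one and its sharpness follow from Lemma \ref{lem:limit}.

\medskip
\emph{(iii).} By Lemmas \ref{lem:wirtinger} and \ref{lem:landau}, for all $k\ge1$,
\begin{equation}\label{eq:upper}
  \|I-E^k\|\le\frac{\gamma_m}2\Big(\frac1\pi\log\nu+c\Big)+\sqrt m+1 .
\end{equation}
The operator $K$ is a compression of $\Lambda-\Lambda^*$, whose norm is at most $m-1$. Thus $\nu\le m+2$ by \eqref{eq:nu}, and \eqref{eq:upper} yields $\Gamma_m\le\pi^{-2}m\log m+\cO(m)$.

For hyperplanes, $K$ has the entries $\operatorname{sgn}(i-j)\langle a_j,a_i\rangle$. We estimate its trace norm by the usual halving argument for triangular truncation; compare \cite{KP}. Split the indices into two consecutive groups of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. Each of the two off-diagonal blocks is a product of two operators with Hilbert--Schmidt norms $\sqrt{m_1}$ and $\sqrt{m_2}$, so its trace norm is at most $m/2$. Induction on the diagonal blocks gives $\|K\|_1\le m\lceil\log_2m\rceil$. By Lemma \ref{lem:trace}, $\log\nu\le\frac12\log m+\cO(\log\log m)$, and the upper bound in \eqref{eq:GammaHyp} follows from \eqref{eq:upper}.

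For the lower bounds, let $m$ be large and apply Lemma \ref{lem:lower}. To get \eqref{eq:Gamma}, take $n:=\lfloor m/\log^2m\rfloor$ and $q:=m-1-r$. To get \eqref{eq:GammaHyp}, take $n:=\lfloor\sqrt m/\log m\rfloor$ and $q:=m-1-2nr$. In both cases $q=m-\cO(m/\log m)$, while $\log n$ equals $\log m$ and $\frac12\log m$, respectively, up to $\cO(\log\log m)$.
\end{proof}

\begin{corollary}\label{cor:GS}
Let $G$ range over the real symmetric positive definite $m\times m$ matrices with unit diagonal, and let $E_G$ be the Gauss--Seidel iteration matrix of $G$. Then, in the spectral norm,
\[
  \sup_G\,\sup_{k\ge0}\|E_G^k\|=\frac1{2\pi^2}\,m\log m+\cO(m\log\log m).
\]
\end{corollary}

\begin{proof}
For fixed $k$, the matrix $E_G^k$ depends continuously on $G$, so the supremum does not change if semidefinite matrices are admitted. By Remark \ref{rem:hyp}, it then differs from $\Gamma_m^{\rm hyp}$ by at most one.
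\end{proof}

It remains to discuss how fast $\{\bu_k\}$ converges. Polynomial rates for $\{\bu_k\}$ turn out to be those for $\{y_k\}$ with the exponent lowered by $1/2$. At the exponent of Theorem \ref{thm:RZ} no rate survives, and the convergence is due to cancellation.

\begin{theorem}\label{thm:rates}
\begin{enumerate}[(i)]
  \item Let $\alpha>0$. Then $\|y_k-P_My_0\|=\cO(k^{-1/2-\alpha})$ if and only if $y_0\in Y$ and $\|\bu_k-\bu_\infty\|=\cO(k^{-\alpha})$.
  \item Suppose that $\sum_iM_i^\perp$ is not closed, and let $\{\delta_k\}$ be a positive sequence tending to zero. Then for all $y_0$ in a dense subset of $Y$,
  \begin{equation}\label{eq:slow}
    \limsup_{k\to\infty}\frac{\|\bu_k-\bu_\infty\|}{\delta_k}=\infty
    \qquad\text{and}\qquad\sum_{k=0}^\infty\|\bu_{k+1}-\bu_k\|=\infty .
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i).} By Theorem \ref{thm:RZ}, both $\|\Sigma^*T^k\|$ and $\|T^k\Sigma\|$ are $\cO(k^{-1/2})$. Write $l:=\lfloor k/2\rfloor$. By Lemma \ref{lem:identities},
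\[
  \bu_{k+1}-\bu_k=B^{-1}\Sigma^*T^{k-l}(y_l-P_My_0).
\]
Under the first condition this is $\cO(k^{-1-\alpha})$, and the second condition follows by summation and Theorem \ref{thm:main}(i). For the converse, use $y_k-P_My_0=T^{k-l}\Sigma(\bu_\infty-\bu_l)$.

\medskip
\emph{(ii).} Since $\ran\Sigma$ is not closed, neither is $\ran G$, and hence neither is $\ran(I-E)$. The latter is the image of the closed subspace $\mathbf X:=\ker E_\infty$, so $I-E$ is not bounded below on $\mathbf X$. For each $k$ there is therefore a unit vector $\bx\in\mathbf X$ with $\|E^k\bx\|\ge3/4$. In particular, the norms $\|E^k-E_\infty\|/\delta_k$ are unbounded.

Next, we claim that $\ell(\bw):=\sum_{k\ge0}\|E^k\bw-E^{k+1}\bw\|$ is unbounded on the unit ball of $\bN$. Starting from $k_0:=0$, choose recursively unit vectors $\bx_j\in\mathbf X$ and integers $k_j>k_{j-1}$ such that $\|E^{k_{j-1}}\bx_j\|\ge3/4$ and $\|E^{k_j}\bx_j\|\le1/4$. For $\bw=\pm\bx_1\pm\cdots\pm\bx_n$, we have
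\[
  \ell(\bw)\ge\sum_{j=1}^n\|(E^{k_{j-1}}-E^{k_j})\bw\| .
\]
Average over all choices of signs. By convexity, the mean of the $j$th term is at least $\|(E^{k_{j-1}}-E^{k_j})\bx_j\|\ge1/2$. The mean of $\ell(\bw)$ is thus at least $n/2$, whereas the mean of $\|\bw\|$ is at most $\sqrt n$. This proves the claim.

We conclude by a category argument, as in \cite[Theorem 4.5]{RZ}. A family of continuous seminorms on $\bN$ that is not uniformly bounded on the unit ball is unbounded at every point of a dense $G_\delta$ set. Apply this to the seminorms $\|(E^k-E_\infty)\bw\|/\delta_k$ and to the partial sums of $\ell(\bw)$, and let $\mathbf V$ be the intersection of the two resulting sets. Then $M+\Sigma(\mathbf V)$ is dense in $Y$, and \eqref{eq:slow} holds on it by \eqref{eq:uE}.
\end{proof}

\begin{remark}[Ill-posed equations]
Let $L_1,\ldots,L_m$ be nonzero bounded operators between Hilbert spaces, and suppose that $\sum_iL_ix_i=g$ is solvable. Cyclic block gradient descent for $\frac12\|\sum_iL_ix_i-g\|^2$ with step sizes $t_i$ is an iteration of the form considered in Theorem \ref{thm:splitting}. Here $G=(L_i^*L_j)_{i,j}$, and $B+B^*-G$ is block diagonal with the blocks $(2/t_i)I-L_i^*L_i$. Hence, for exact data, the iterates converge in norm whenever $0<t_i<2/\|L_i\|^2$. The tensor product structure used in \cite{RNH} is not required.
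\end{remark}

\begin{remark}[Ritt's condition]
By \eqref{eq:resolvent}, $\|(1-z)(I-zE)^{-1}\|\le2\|B\|\le2m$ for $|z|<1$. In other words, $E$ satisfies Ritt's resolvent condition, as was shown for $T$ in \cite{BS}. Bakaev \cite{Bakaev} proved that an operator with Ritt constant $C\ge2$ has powers bounded by $cC\log C$; see also \cite{Schwenninger}. This offers another route from \eqref{eq:resolvent} to $\Gamma_m=\cO(m\log m)$, though not to the leading coefficients. In the opposite direction, Corollary \ref{cor:GS} shows that the logarithm in Bakaev's estimate cannot be removed, even for Gauss--Seidel matrices.
\end{remark}

\begin{remark}
We have not determined the second-order terms in \eqref{eq:Gamma} and \eqref{eq:GammaHyp}. The upper bound in \eqref{eq:Gamma} was obtained with the remainder $\cO(m)$. Whether the other three bounds hold with this remainder is left open.
\end{remark}

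\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:oscillators}]
We complexify $\mathbb R^{2n}$. Throughout the proof $\lambda=1+\ii\tau$ with $\tau$ real, and
\[
  \varphi_\varepsilon(\lambda):=\langle(\lambda-A_\varepsilon)^{-1}b,b\rangle .
\]

\emph{A priori bounds.} By \eqref{eq:A}, $\re\langle A_\varepsilon x,x\rangle\le-|\langle x,b\rangle|^2$. Let $x:=(\lambda-A_\varepsilon)^{-1}b$. Taking real parts in $\langle(\lambda-A_\varepsilon)x,x\rangle=\langle b,x\rangle$, we obtain $\|x\|^2+|\varphi_\varepsilon|^2\le|\varphi_\varepsilon|$. Hence $|\varphi_\varepsilon|\le1$ and $\|x\|\le1/2$. In the same way, $\|(\bar\lambda-A_0^*)^{-1}b\|\le1/2$. The resolvent identity now gives
\begin{equation}\label{app:perturbation}
  |\varphi_\varepsilon(\lambda)-\varphi_0(\lambda)|\le\tfrac14\|A_\varepsilon-A_0\|\le\frac{\varepsilon\pi n}4\le\frac\pi{\log n}.
\end{equation}
Since $\|A_\varepsilon\|\le9n$ and $\|b\|^2=2n$, we have $|\varphi_\varepsilon|\le4n/\tau$ for $\tau\ge18n$. Thus
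\begin{equation}\label{app:decay}
  |\varphi_\varepsilon(\lambda)|\le\min\{1,18n/\tau\},\qquad\tau>0 .
\end{equation}

\emph{The range $1\le\tau\le n$.} For $\varepsilon=0$, the vector $x$ satisfies $(\lambda+J\Omega)x=(1-\varphi_0)b$. Therefore $\varphi_0=\psi/(1+\psi)$, where
\[
  \psi(\lambda):=\langle(\lambda+J\Omega)^{-1}b,b\rangle=\sum_{l=1}^n\frac{2\lambda}{\lambda^2+\omega_l^2}
  =\sum_{l=1}^n\Big(\frac1{\lambda-\ii\omega_l}+\frac1{\lambda+\ii\omega_l}\Big).
\]
Define $\omega_l$ by the same formula for all $l\ge1$, and put $\omega_l':=\omega_l-\pi/2$. The partial fraction expansion of the hyperbolic cotangent reads
\[
  \chi(\lambda):=\coth\Big(\lambda+\frac{\ii\pi}4\Big)=\sum_{l=1}^\infty\Big(\frac1{\lambda-\ii\omega_l}+\frac1{\lambda+\ii\omega_l'}\Big).
\]
Since $0<\omega_1'<\omega_1<\omega_2'<\cdots$, $\omega_l\ge2l$ and $|\lambda|\le\sqrt2\,\tau\le\sqrt2\,n$, we obtain
\[
  |\chi-\psi|\le\sum_{l=1}^\infty\Big(\frac1{\tau+\omega_l'}-\frac1{\tau+\omega_l}\Big)+\sum_{l>n}\frac{2|\lambda|}{\omega_l^2-|\lambda|^2}
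  \le\frac1\tau+\frac{2\tau}n .
\]
Both $\chi$ and $\psi$ have positive real part, and $\zeta\mapsto\zeta/(1+\zeta)$ is nonexpansive on the right half-plane. Moreover, $\chi/(1+\chi)=\frac12(1-\ii e^{-2\lambda})$. Taking \eqref{app:perturbation} into account, we conclude that
\begin{equation}\label{app:main}
  \Big|\varphi_\varepsilon(\lambda)-\frac{1-\ii e^{-2\lambda}}2\Big|\le\frac1\tau+\frac{2\tau}n+\frac\pi{\log n},\qquad1\le\tau\le n .
\end{equation}

\emph{Inversion.} The Laplace transform of $t\mapsto\int_0^t\langle e^{sA_\varepsilon}b,b\rangle\,ds$ is $\varphi_\varepsilon(\lambda)/\lambda$. It takes conjugate values at conjugate points, and it is integrable on the line $\re\lambda=1$ by \eqref{app:decay}. Hence
\[
  \sigma=\frac1\pi\re\int_0^\infty e^{2\lambda}\,\frac{\varphi_\varepsilon(\lambda)}\lambda\,d\tau .
\]
By \eqref{app:decay}, the ranges $\tau\le1$ and $\tau\ge n$ contribute at most $c$. The right-hand side of \eqref{app:main}, integrated over $[1,n]$ against $d\tau/\tau$, is at most $3+\pi$. Thus, up to an error of at most $c$, the number $\sigma$ equals
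\[
  \frac1{2\pi}\re\int_1^n\frac{e^{2\lambda}-\ii}\lambda\,d\tau
  =\frac{e^2}{2\pi}\re\int_1^n\frac{e^{2\ii\tau}}{1+\ii\tau}\,d\tau-\frac1{2\pi}\int_1^n\frac{\tau\,d\tau}{1+\tau^2}.
\]
The first integral on the right is bounded independently of $n$, as an integration by parts shows. The second one differs from $\log n$ by at most one.
\end{proof}

\end{document}
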